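\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Convergence Time of Best Responses\\ in the Networked Common Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Tan's networked common goods game, $m$ agents with increasing, strictly concave utilities each divide a unit budget among some of $n$ goods. Tan showed that best responses at precision $1/K$ stop after $O(Kmn)$ moves under every schedule. We determine the true dependence on $K$. Let $n\ge3$, $m\ge2$ and $d=\min\{n-2,m-1\}$, and count the moves that shift at least $1/(2K)$ of a budget.
\begin{itemize}
\item For fixed $n$ and $m$, the worst-case count is $\Theta(\log^d K)$, both for Tan's discretized dynamics and for exact best responses. For $m=O(n)$ and every $K$, it is $(1+\frac{\log K}{d})^d$ up to a factor $2^{O(n)}$.
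\item For general $m$, our upper bound has a further factor $(1+m/n)^n$. For exact best responses and $\log K\ge4m$, this bound is tight up to a factor $2^{O(n)}(1+m/n)^4$.
\item After $R$ rounds in each of which every agent plays an exact best response, the profile is within $2mn\cos^R(\pi/n)$ of a Nash equilibrium.
\item When agents may have different utilities, the worst-case price of anarchy is $\min\{n,m\}$.
\end{itemize}
\end{abstract}

\section{Introduction}

Several donors support overlapping lists of charities. From time to time one of them looks at the current totals and redirects her money to the neediest charities on her list. This changes the totals seen by the others, who react in turn.

Several volunteers maintain overlapping sets of software libraries, and each gives her hours to the most neglected libraries she uses. Some reconsider daily and others once a year, so a small group may adjust many times before an outsider reacts.

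Tan \cite{Tan} modelled such situations as the \emph{networked common goods game} (NCGG). He showed that the equilibrium totals are unique, and bounded the time that best responses take to settle under an arbitrary schedule. His bound is linear in the inverse of the precision. Is this the true rate? How does the answer depend on the numbers of goods and agents? How much does it help if everyone moves regularly? These are the questions we study.

\medskip
\noindent{\bf The Model.} A bipartite graph joins $n$ goods $p_i$ to $m$ agents $a_j$, and each agent has at least one neighbor. Agent $a_j$ divides one unit of resource among her neighbors, giving $x_{ij}\ge0$ to $p_i$. The \emph{level} of $p_i$ is $\omega_i=\alpha_i+\sum_jx_{ij}$, where $\alpha_i\ge0$ is a fixed \emph{ground level}. The utility of $a_j$ is the sum of $U_j(\omega_i)$ over her neighbors. Each $U_j$ is continuous, increasing, strictly concave and differentiable on $(0,\infty)$, with $U_j(0)=0$.

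Call an agent \emph{$\kappa$-settled} if every good she funds is at most $\kappa$ above her lowest neighbor. Her best response is the unique allocation that makes her $0$-settled. This is the water-filling rule \cite[Theorem 1]{Tan}.

A \emph{run} starts from any profile and lets the agents move one at a time, in any order. Fix an integer $K\ge2$. We consider two rules.
\begin{itemize}
\item In the \emph{exact dynamics}, the mover plays her best response.
\item In the \emph{discretized dynamics} \cite[Algorithm 1]{Tan}, each budget consists of $2K$ atoms of volume $1/(2K)$. The mover shifts one of her atoms to a neighbor that is lower by at least $1/K$, and repeats this while she can.
\end{itemize}
The \emph{size} of a move is half the $\ell_1$ change in the mover's allocation. A move is \emph{null} if its size is $0$, and \emph{large} if its size is at least $1/(2K)$. Every discretized move is null or large. For either dynamics, $T(n,m,K)$ denotes the supremum of the number of large moves over all runs on instances with at most $n$ goods and at most $m$ agents. Throughout, $n\ge3$, $m\ge2$, and
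\[
d=\min\{n-2,\,m-1\},\qquad L=\log_2K .
\]

To pass from precision to utility, choose $K$ with $nU_j(1/K)\le\epsilon$ for all $j$, as in \cite[Lemma 3]{Tan}. Then an exact move that is not large gains at most $\epsilon$. So does the best response of a $1/K$-settled agent, since it raises no level by more than $1/K$. Hence $T$ bounds the number of exact moves that gain more than $\epsilon$, and the discretized dynamics stops at an $\epsilon$-approximate equilibrium. For $U_j(x)=x^p$ with fixed $p\in(0,1)$, one can take $L=O(\log(n/\epsilon))$.

\medskip
\noindent{\bf Our Results.} Tan's convergence theorem \cite[Theorem 8]{Tan} gives $T=O(Kmn)$ for the discretized dynamics. Our main result replaces $K$ by a power of $\log K$ and identifies that power.
\begin{itemize}
\item For both dynamics (Theorems \ref{thm:upper} and \ref{thm:path}),
\[
5^{-d}\Bigl(1+\frac Ld\Bigr)^d\ \le\ T(n,m,K)\ \le\ 2^{O(n)}\Bigl(1+\frac mn\Bigr)^n\Bigl(1+\frac Ld\Bigr)^d .
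\]
The implied constant is absolute. In particular, $T=\Theta(\log^dK)$ for fixed $n$ and $m$.
\item The upper bound beats $O(Kmn)$ once $L\ge Cn\log(2+m/n)$ for a suitable constant $C$. Some restriction of this kind is needed, since $O(\log K)$ goods and agents can produce $\Omega(K/\log^2K)$ large moves (Theorem \ref{thm:path}).
\item For the exact dynamics and $L\ge4m$, the upper bound is tight up to a factor $2^{O(n)}(1+m/n)^4$ (Theorem \ref{thm:carriers}). When $m\gg n$, we do not determine the dependence on $m$ for smaller $L$ or for the discretized dynamics.
\end{itemize}
We add two results with short proofs.
\begin{itemize}
\item If every agent moves in each round, the exact dynamics converges at rate $\cos(\pi/n)$ per round. Under a round-robin schedule, the discretized dynamics makes $O(mn^2\log(mnK)+n^3)$ large moves (Theorem \ref{thm:rounds}).
\item Tan gave a lower bound of $\Omega(n^{1-\epsilon})$ on the price of anarchy. Its supremum, over instances in which agents may have different utilities, is exactly $\min\{n,m\}$ (Theorem \ref{thm:poa}).
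\end{itemize}

\noindent{\bf Related Work.} Brandt, Greger, Segal-Halevi and Suksompong \cite{BGSS} study donors with Leontief utilities. With binary weights, their redistribution dynamics is our exact dynamics with zero ground levels, and they prove convergence in the limit. We know of no earlier improvement on Tan's count for arbitrary schedules.

The equilibrium levels form the minimum-norm point of a base polytope \cite{Fuj}, and the exact dynamics is block coordinate descent for that problem. Linear convergence is known for alternating projections \cite{NJJ} and for uniformly random blocks \cite{EN}. The analysis of Ene, Nguyen and V\'egh \cite{ENV} shows that $O(mn^2)$ random steps per bit of accuracy suffice in expectation. Theorem \ref{thm:rounds} gives the same order deterministically, for every round-robin schedule. Those analyses do not count moves under an adversarial schedule.

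The closest work in method is Chazelle's theory of the $s$-energy \cite{Ch11,Ch18}. In a symmetric averaging system on $n$ points of $[0,1]$ with nonzero weights at least $\rho$, it bounds the number of steps with an edge of length at least $\epsilon$ by $O(\frac1{\rho n}\log\frac1\epsilon)^{n-1}$, for $\epsilon<2^{-n}$. We borrow three ideas from it: taking $s$-th powers over intervals of the sorted order, optimizing $s$ at the end, and nesting schedules recursively for lower bounds. G\"unt\"urk and Thao \cite{GT} prove polylogarithmic counts for projections onto finitely many linear subspaces under a regularity condition.

Neither result covers budgets. An agent who has little on a high good can close only a tiny fraction of a gap, so there is no weight bound $\rho$. Theorem \ref{thm:carriers} shows that this changes the answer: for fixed $n\ge5$, the coefficient of $\log^{n-2}K$ grows at least like $m^{n-4}$. Cuts of the sorted order also appear in the analysis of averaging by Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT}. Tan's potential function is the sum of the quantities $S_1,\dots,S_{n-1}$ below, which we track separately.

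\section{Moves and Cuts}

Let $S_k$ be the sum of the $k$ largest levels, with $S_0=0$. Over all profiles, $S_n$ is constant and each $S_k$ varies by at most $m$. We call $k=1,\dots,n-1$ the \emph{cuts}. The \emph{gap} at cut $k$ is the difference between the $k$-th and $(k+1)$-st largest levels,
\[
g_k=2S_k-S_{k-1}-S_{k+1}\ge0 .
\]

We view a run in continuous time, with the $t$-th move occupying $[t-1,t]$. A \emph{transfer} shifts some of the mover's resource continuously from one good to another that is at no moment higher.

\begin{lemma}\label{lem:transfer}
Every move of either dynamics can be carried out as a finite sequence of transfers. Each $S_k$ is then continuous and nonincreasing in time. An exact move of size $\sigma$ lowers some $S_k$ by $\sigma$, and a large move of either dynamics lowers some $S_k$ by at least $1/(2K)$.
\end{lemma}
\begin{proof}
The shift of an atom is a transfer. For an exact move, let $\lambda$ be the final level of the mover's lowest neighbor. Goods that gain end at $\lambda$, and goods that lose end at or above $\lambda$. So routing the resource directly from losers to gainers uses only transfers.

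The value $S_k$ is the maximum total level of a set of $k$ goods. During a transfer, sets that contain the receiving good but not the giving one can be omitted from this maximum. The totals of all other sets are nonincreasing.

For an exact move of size $\sigma>0$, let $Q$ be the set of goods above $\lambda$ before the move. It contains all losers and no gainers, so its total drops by $\sigma$. It is a set of $|Q|$ highest goods both before and after the move, so $S_{|Q|}$ drops by $\sigma$. The same argument applies to the shift of one atom, with $\lambda$ between the two final levels.
\end{proof}

A \emph{window} is a time interval $W=[t,t']$ with real endpoints. The \emph{flux} through cut $k$ is $f_k(W)=S_k(t)-S_k(t')\in[0,m]$, and $f_0=f_n=0$. Then
\begin{equation}\label{eq:gap}
g_k(t')-g_k(t)=f_{k-1}(W)-2f_k(W)+f_{k+1}(W).
\end{equation}
Let $A(W)$ be the set of agents who finish a move in $(t,t']$.

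Fix $\kappa\ge0$ such that each mover is $\kappa$-settled at the end of her move. We may take $\kappa=1/K$ for both dynamics, or $\kappa=0$ for the exact one. Cut $k$ \emph{closes} in $W$ if $g_k\le\kappa$ at some time in $W$. Otherwise it is \emph{open} in $W$.

\begin{lemma}\label{lem:freeze}
If cut $k$ is open in $W=[t,t']$, then $S_k$ stays constant after $t'$ for as long as only agents of $A(W)$ are moving.
\end{lemma}
\begin{proof}
By continuity, the set $Q$ of the $k$ highest goods is the same throughout $W$. An agent who finishes a move in $W$ is then $\kappa$-settled, so either all her neighbors lie in $Q$ or she gives nothing to $Q$. In both cases her contribution to $Q$ is as small as possible. This remains true up to time $t'$, because no transfer enters $Q$ from outside during $W$.

While only such agents move, the total level of $Q$ cannot fall below its value $S_k(t')$ at time $t'$. Hence $S_k\ge S_k(t')$, and Lemma \ref{lem:transfer} gives equality.
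\end{proof}

\section{Nash Dynamics under Arbitrary Schedules}

\subsection{The Upper Bound}

Fix a finite run of either dynamics and delete its null moves. Consecutive moves are now made by different agents. Set $\kappa=1/K$ and fix $s\in(0,1]$.

We measure the activity in an interval of cuts, and charge it to a longer interval or to windows in which more agents move. This gives two recursions. One loses a factor $1/s$ per cut, and the other loses a factor $1/s$ per agent.

A \emph{block} is a set of consecutive cuts $I=\{u,\dots,v\}$. Its \emph{adjacent cuts} are those of $u-1$ and $v+1$ that lie in $\{1,\dots,n-1\}$. Adding one adjacent cut gives an \emph{extension} of $I$. For an integer $l$, let $e_I(l)$ be the distance from $l$ to $\mathbb Z\setminus I$. Define
\[
\Gamma_I(t)=\kappa+\sum_{l\in I}\bigl(1-2^{-e_I(l)}\bigr)g_l(t),\qquad
c_I(l)=2^{-\max\{e_I(l-1),\,e_I(l+1)\}}\quad(u-1\le l\le v+1).
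\]
The second difference of $1-2^{-e_I(l)}$ equals $-c_I(l)$ for $l\in I$, because $\min\{e_I(l-1),e_I(l+1)\}=e_I(l)-1$ there. It equals $c_I(l)=1/2$ for $l=u-1$ and $l=v+1$, and vanishes elsewhere. So \eqref{eq:gap} gives, for $W=[t,t']$,
\begin{equation}\label{eq:balance}
\Gamma_I(t')-\Gamma_I(t)=F_I^+(W)-F_I^-(W),\qquad
F_I^+=\frac{f_{u-1}+f_{v+1}}2,\quad F_I^-=\sum_{l\in I}c_I(l)f_l .
\end{equation}
The second differences sum to zero, so $\sum_{l\in I}c_I(l)=1$ and $F_I^\pm\le m$. Put
\[
F_I=F_I^++F_I^-=\sum_{l=u-1}^{v+1}c_I(l)f_l,\qquad b=2m .
\]

For $F\ge0$ and $\Gamma>0$, let $\phi(F,\Gamma)=F(F+\Gamma)^{s-1}$. This function is increasing in $F$, nonincreasing in $\Gamma$, and at most $F^s$. For a window $W$ that starts at $t$, set
\[
y_I(W)=\phi\bigl(F_I(W),\Gamma_I(t)\bigr),\qquad z_I(W)=\phi\bigl(F_I^+(W),\Gamma_I(t)\bigr).
\]
Thus $z_I\le y_I\le b$.

For $r\ge1$, call $W$ \emph{$r$-rich} if $|A(W)|\ge r$. Let $Y_I(r)$ and $Z_I(r)$ be the suprema of $\sum_Wy_I(W)$ and $\sum_Wz_I(W)$ over families of $r$-rich windows with disjoint interiors. These are finite, since the run is finite, and $Y_I(m+1)=0$. Prolonging a window to the right does not decrease $y_I$, $z_I$ or its richness. We may therefore assume, when convenient, that each window of a family ends where the next begins.

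\begin{lemma}\label{lem:compare}
If an adjacent cut $k$ of $I$ closes in $W$, then $y_I(W)\le5\,y_{I\cup\{k\}}(W)$.
\end{lemma}
\begin{proof}
Let $W$ start at $t$, and write $I'=I\cup\{k\}$, $F=F_I(W)$ and $\Gamma=\Gamma_I(t)$. Since $e_{I'}\le e_I+1$, we have $c_{I'}\ge c_I/2$ wherever $c_I$ is defined. Hence $F_{I'}(W)\ge F/2$.

Since $k$ closes, \eqref{eq:gap} gives $g_k(t)\le\kappa+2f_k(W)\le\kappa+4F$. All gap weights in $\Gamma_I$ and $\Gamma_{I'}$ lie in $[1/2,1]$, and $g_k$ has weight $1/2$ in $\Gamma_{I'}$. So
\[
\Gamma_{I'}(t)\le\kappa+2(\Gamma-\kappa)+g_k(t)/2\le2\Gamma+2F .
\]
Therefore $y_{I'}(W)\ge\frac F2\bigl(\frac52F+2\Gamma\bigr)^{s-1}\ge\frac15\phi(F,\Gamma)$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $I$ be a block and $1\le r\le m$. With $I'$ ranging over the at most two extensions of $I$,
\begin{align}
Y_I(r)&\le\frac{2Z_I(r)+b}{s},\label{eq:A}\\
Z_I(r)&\le20\sum_{I'}\sum_{q=r}^m\bigl(Y_{I'}(q)+b\bigr),\label{eq:B}\\
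Y_I(r)&\le5\sum_{I'}Y_{I'}(r)+\frac{10}s\bigl(Y_I(r+1)+b\bigr).\label{eq:C}
\end{align}
\end{lemma}
\begin{proof}
Take a family of consecutive $r$-rich windows.

\smallskip
\noindent\emph{Proof of \eqref{eq:A}.} For one window, let $\Gamma$ and $\Gamma'=\Gamma+F^+-F^-$ be the values of $\Gamma_I$ at its start and end. We have
\[
y_I\le z_I+F^-(\Gamma+F^+)^{s-1},\qquad
sF^-(\Gamma+F^+)^{s-1}\le(\Gamma+F^+)^s-(\Gamma')^s,\qquad
(\Gamma+F^+)^s\le\Gamma^s+z_I .
\]
The middle inequality is concavity of $x^s$, and the other two hold because $x^{s-1}$ is nonincreasing. Together they give
\begin{equation}\label{eq:tele}
s\,y_I\le2z_I+\Gamma^s-(\Gamma')^s .
\end{equation}
Sum over the family. By \eqref{eq:balance}, $\Gamma_I$ drops by at most $m$ over any window, so the last two terms telescope to at most $m^s\le b$.

\smallskip
\noindent\emph{Proof of \eqref{eq:B}.} We have $z_I\le y_I$, and $z_I(W)=0$ unless some adjacent cut has positive flux in $W$. So fix an adjacent cut $k$, put $I'=I\cup\{k\}$, and keep only the windows with $f_k>0$. We bound the sum of $y_I$ over them. Those in which $k$ closes contribute at most $5Y_{I'}(r)$, by Lemma \ref{lem:compare}.

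Each remaining window lies in one \emph{spell}, that is, one connected component of $\{t:g_k(t)>\kappa\}$. Within a spell, list these windows in time order as $W_1,W_2,\dots$, and say that $W_l$ has \emph{rank} $l$. Let $\overline W_l$ run from the start of $W_1$ to the end of $W_l$. We claim that $\overline W_l$ is $(r+\lfloor(l-1)/2\rfloor)$-rich.

This is clear for $l=1,2$. Suppose that $W_{l+2}$ exists. Cut $k$ is open in $\overline W_l$, and $S_k$ drops during $W_{l+1}$. By Lemma \ref{lem:freeze}, an agent outside $A(\overline W_l)$ is moving at some time strictly between the ends of $W_l$ and $W_{l+1}$. Her move is finished by the end of $W_{l+2}$, since some move finishes in that window. Hence $|A(\overline W_{l+2})|>|A(\overline W_l)|$, which proves the claim.

Now fix a rank $l$ that occurs, and let $t_1<\dots<t_p$ be the starting times of the windows of rank $l$. They lie in different spells, so $k$ closes in each $V_i=[t_i,t_{i+1}]$. The window $V_i$ prolongs the $i$-th window of rank $l$. If $l\ge2$, it also contains the window $\overline W_{l-1}$ of the spell of $t_{i+1}$. So $V_i$ is $q(l)$-rich, where
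\[
q(l)=r+\max\{0,\lfloor l/2\rfloor-1\}.
\]
The claim also shows that $q(l)\le m$. Apply Lemma \ref{lem:compare} to $V_1,\dots,V_{p-1}$, and bound the last window of rank $l$ by $b$. The windows of rank $l$ then contribute at most $5Y_{I'}(q(l))+b$. Each value of $q$ arises from at most three ranks, and \eqref{eq:B} follows.

\smallskip
\noindent\emph{Proof of \eqref{eq:C}.} We first note that
\begin{equation}\label{eq:sub}
W\subseteq V\quad\Longrightarrow\quad y_I(W)\le2y_I(V).
\end{equation}
Indeed, let $\Gamma_W$ and $\Gamma_V$ be the starting values of $\Gamma_I$, and let $F=F_I(V)$. Then $\Gamma_V\le\Gamma_W+F$, so $y_I(W)\le\phi(F,\Gamma_W)\le2\phi(F,\Gamma_V)$.

Scan the family from left to right. If an adjacent cut closes in the current window, set that window aside. Otherwise start a \emph{group} with it, and add the following windows until their union is $(r+1)$-rich or the family ends. Then resume the scan. By Lemma \ref{lem:compare}, the windows set aside contribute at most $5\sum_{I'}Y_{I'}(r)$.

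Consider a group $W_1,\dots,W_h$ with union $V$, and suppose first that $h\ge4$. The union of $W_1,\dots,W_{h-1}$ is not $(r+1)$-rich, so every move that finishes in it is made by an agent of $A(W_1)$. Some move finishes in $W_{h-1}$, so this covers every move in progress during $V'=W_2\cup\dots\cup W_{h-2}$. The adjacent cuts are open in $W_1$, and Lemma \ref{lem:freeze} gives $F_I^+(V')=0$.

Let $\Gamma$ be the value of $\Gamma_I$ at the start of $V'$, and let $F=F_I(V')=F_I^-(V')\le\Gamma$. By \eqref{eq:tele},
\[
s\sum_{i=2}^{h-2}y_I(W_i)\le\Gamma^s-(\Gamma-F)^s\le F\,\Gamma^{s-1}\le2y_I(V').
\]
For every $h$, at most three windows of the group lie outside this sum. By \eqref{eq:sub}, the group contributes at most $(6+4/s)y_I(V)\le(10/s)y_I(V)$. The union of each group except possibly the last is $(r+1)$-rich, and the last has $y_I(V)\le b$. This proves \eqref{eq:C}.
\end{proof}

\begin{lemma}\label{lem:solve}
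For every cut $k$, we have $Z_{\{k\}}(2)\le2^{O(n)}\,m\,(1+m/n)^{n-2}\,s^{-d}$.
\end{lemma}
\begin{proof}
Let $H_a(r)=b+\max_{|I|=a}Y_I(r)$ for $1\le a\le n-1$.

{\sc Case I: $d=n-2$.} The block of all cuts has $Z_I=0$, so \eqref{eq:A} gives $H_{n-1}(r)\le2b/s$. For $|I|=a\le n-2$, inequalities \eqref{eq:B} and \eqref{eq:A} give
\[
Z_I(r)\le40\sum_{q=r}^mH_{a+1}(q),\qquad H_a(r)\le\frac{82}s\sum_{q=r}^mH_{a+1}(q).
\]
Unfolding these produces one term for each sequence $2\le q_2\le\dots\le q_{n-1}\le m$. Hence
\[
Z_{\{k\}}(2)\le b\Bigl(\frac{82}s\Bigr)^{n-2}\binom{m+n-4}{n-2}.
\]
The binomial coefficient is at most $(e(m+n)/(n-2))^{n-2}\le(3e)^n(1+m/n)^{n-2}$.

{\sc Case II: $d=m-1<n-2$.} Put $H_n(r)=b$, and note that $H_a(m+1)=b$. Inequality \eqref{eq:C} gives
\[
H_a(r)\le10H_{a+1}(r)+\frac{10}sH_a(r+1).
\]
By downward induction, $H_a(r)\le b\,20^{n-a}(20/s)^{m+1-r}$. Since $m\le n$, we get $Z_{\{k\}}(2)\le H_1(2)\le b\,400^ns^{-(m-1)}$.
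\end{proof}

\begin{theorem}\label{thm:upper}
For both dynamics,
\[
T(n,m,K)\le\min\Bigl\{2Kmn,\ \ 2^{O(n)}\Bigl(1+\frac mn\Bigr)^n\Bigl(1+\frac Ld\Bigr)^d\Bigr\}.
\]
\end{theorem}
\begin{proof}
Call a move a \emph{$k$-move} if it has $f_k\ge\kappa/2$. By Lemma \ref{lem:transfer}, every large move is a $k$-move for some $k$. There are at most $2Km$ such moves for each $k$, which gives the first bound. This part is Tan's argument.

For the second bound, fix $k$ and split the $k$-moves into consecutive batches of $m+3$, leaving fewer than $m+3$ over. Two of the first $m+1$ moves of a batch are made by the same agent. Cut $k$ must close between the starts of these two moves, or else Lemma \ref{lem:freeze} would give the second one no flux. Let $W=[t,t']$ run from such a closing time to the end of the batch.

The window $W$ contains the last two moves of the batch, so $f_k(W)\ge\kappa$. It is $2$-rich, because it contains two consecutive moves of the run. Since $g_k(t)\le\kappa$ and $g_k(t')\ge0$, equation \eqref{eq:gap} gives $F^+_{\{k\}}(W)\ge\kappa/2$. Also $\Gamma_{\{k\}}(t)\le3\kappa/2$. Thus
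\[
z_{\{k\}}(W)\ge\phi(\kappa/2,\,3\kappa/2)\ge\kappa^s/4 .
\]
The windows of different batches have disjoint interiors, so there are at most $4K^sZ_{\{k\}}(2)$ batches. Sum over $k$ and apply Lemma \ref{lem:solve}. The run has at most
\[
2^{O(n)}m^2(1+m/n)^{n-2}K^ss^{-d}
\]
large moves. Now take $s=d/(d+L)$. Then $K^s\le2^d$ and $s^{-d}=(1+L/d)^d$, while $m^2\le n^2(1+m/n)^2$.
\end{proof}

\subsection{The Lower Bounds}

We first adapt Chazelle's nested schedule \cite{Ch11,Ch18} to budgets and rounding.

\begin{theorem}\label{thm:path}
For both dynamics, $T(n,m,K)\ge5^{-d}(1+L/d)^d$. If $d\ge2L+1$, then also $T(n,m,K)\ge K/(64\lceil L\rceil^2)$. Both bounds are achieved on paths, by runs in which every move is large.
\end{theorem}
\begin{proof}
Let $1\le\nu\le d+1$. Take goods $p_0,\dots,p_\nu$ and agents $a_1,\dots,a_\nu$. Agent $a_k$ is adjacent to $p_{k-1}$ and $p_k$, and starts with her budget on $p_k$. Set $\alpha_0=\alpha_\nu=1$ and all other ground levels to $0$. The initial levels are $(1,\dots,1,2)$. Write $D_k=2K(\omega_k-\omega_{k-1})$, so that initially $D_\nu=2K$ and all other $D_k$ vanish.

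We let $a_k$ move only when $D_k\ge2$. She then shifts an amount $\theta/(2K)$ to $p_{k-1}$, where $\theta=D_k/2$ in the exact dynamics and $\theta=\lfloor D_k/2\rfloor$ in the discretized one. The move is large, leaves $0\le D_k<2$, and adds $\theta$ to the neighboring differences. Her budget always suffices: these moves keep all levels at least $1$, so $\omega_k+\dots+\omega_\nu$ drops by at most $1$ in total.

Let $\mathrm{Relax}(0)$ do nothing, and define
\[
\mathrm{Relax}(k):\quad\text{while $D_k\ge2$, let $a_k$ move and then call $\mathrm{Relax}(k-1)$.}
\]
Our run is $\mathrm{Relax}(\nu)$, which terminates by Theorem \ref{thm:upper}. Each call $\mathrm{Relax}(k)$ starts with $D_i<2$ for $i<k$ and ends with $D_i<2$ for $i\le k$. If it starts with $D_k\ge2$, it consists of one move, a call $\mathrm{Relax}(k-1)$, and the rest of the loop. We regard the rest of the loop as another call $\mathrm{Relax}(k)$.

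We claim that a call with $D_k\ge2\cdot4^h$ makes at least $\sum_{i=0}^{k-1}\binom hi$ moves. This is clear if $h=0$ or $k=1$. Otherwise the first move gives $D_{k-1}\ge4^h$, and the next move gives $D_k\ge2\cdot4^{h-1}$. Both subcalls therefore satisfy the hypothesis with $h-1$, and Pascal's rule proves the claim.

Take $\nu=d+1$ and $h=\lfloor L/2\rfloor$. The run has at least $\sum_{i\le d}\binom hi\ge\max\{1,h/d\}^d$ moves. The first bound follows because $1+L/d\le5\max\{1,h/d\}$.

For the second bound, let $\ell=\lceil L\rceil$ and $\nu=2\ell$. We may assume $K\ge32\ell^2$, so $\ell\ge4$. Consider a call with $\ell<k\le2\ell$ and $D_k=c\ge4\ell^2$, and put $\beta=1/2-1/\ell$. Its first move gives $D_{k-1}\ge c/2-1\ge\beta c$. Moves of $a_1,\dots,a_{k-1}$ preserve $\sum_{i\le k}iD_i$, and $\sum_{i<k}iD_i<k(k-1)$ when $\mathrm{Relax}(k-1)$ returns. At that time
\[
D_k\ge\frac{(k-1)(c/2-1)-k(k-1)}k\ge\Bigl(1-\frac1k\Bigr)\frac c2-k\ge\beta c .
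\]
So both subcalls start with a difference of at least $\beta c$.

Let $h=\lfloor\log_2(K/(32\ell^2))\rfloor\le\ell$. Since $(1-2/\ell)^\ell\ge1/16$, we have $2K\beta^h\ge2K\cdot2^{-h}/16\ge4\ell^2$. The calls therefore branch to depth $h$, and the run has at least $2^h\ge K/(64\ell^2)$ moves.
\end{proof}

With more agents, budgets slow the dynamics further. Many agents can each place a small amount on a good and later withdraw it, and every withdrawal restarts the adjustment among the remaining goods.

\begin{theorem}\label{thm:carriers}
For the exact dynamics and $L\ge4m$,
\[
T(n,m,K)\ge2^{-O(n)}\Bigl(1+\frac mn\Bigr)^{n-4}\Bigl(1+\frac Ld\Bigr)^d .
\]
\end{theorem}
\begin{proof}
If $n\le4$ or $m<4n$, this follows from Theorem \ref{thm:path}. So let $n\ge5$ and $m\ge4n$. Then $d=n-2$. Put $M=\lfloor m/n\rfloor-3\ge1$ and $h=\lfloor L/(8d)\rfloor\ge1$.

We use goods $p_1,\dots,p_n$ and two kinds of agents. There is one \emph{mixer} for each set of the form $\{p_1,\dots,p_k\}$, $\{p_{k-1},p_k\}$ or $\{p_{k-2},p_k\}$. She is adjacent to that set and starts with her budget spread evenly over it. For each $k\ge5$ there are $M$ \emph{$k$-carriers}, adjacent to $p_{k-1}$ and $p_k$. They start \emph{at rest}, meaning that their whole budget is on $p_{k-1}$. In all there are at most $(M+3)n\le m$ agents.

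Choose the ground levels so that $p_1,\dots,p_{n-1}$ start at a common level and $p_n$ starts $n^{-2}$ higher. No level ever falls below the initial minimum, so each $S_k$ can drop by at most $n^{-2}$. By Lemma \ref{lem:transfer}, the sizes of all moves sum to less than $1/n$. Hence a mixer always funds all her neighbors, and her move replaces their levels by their average.

A \emph{$k$-state with excess $\delta$} is a profile in which $p_1,\dots,p_{k-1}$ have a common level, $p_k$ is higher by $\delta>0$, and all $i$-carriers with $i\le k$ are at rest. We define a procedure $\mathrm{Drain}(k)$ that starts in a $k$-state and changes only the levels of $p_1,\dots,p_k$. The procedure $\mathrm{Drain}(2)$ averages $\{p_1,p_2\}$, which is a move of size $\delta/2$. For $k\ge3$, $\mathrm{Drain}(k)$ performs $h$ \emph{cycles}, each leading from a $k$-state to a $k$-state. Within a cycle, let $\delta$ be the starting excess, and measure levels from the starting level of $p_1$.

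For $k=3,4$, a cycle averages $\{p_{k-1},p_k\}$, calls $\mathrm{Drain}(k-1)$ with excess $\delta/2$, and averages $\{p_1,\dots,p_{k-1}\}$. The new excess is at least $\delta/4$.

For $k\ge5$, a cycle has four steps.
\begin{enumerate}
\item Average $\{p_{k-2},p_k\}$ and then $\{p_{k-1},p_k\}$. The levels of $p_{k-2},p_{k-1},p_k$ are now $\delta/2,\delta/4,\delta/4$.
\item For $i=1,\dots,M$, average $\{p_{k-2},p_{k-1}\}$ and let the $i$-th $k$-carrier move.
\item Average $\{p_1,\dots,p_{k-1}\}$.
\item For $i=1,\dots,M$, let the $i$-th $k$-carrier move, call $\mathrm{Drain}(k-1)$, and average $\{p_1,\dots,p_{k-1}\}$.
\end{enumerate}
By induction, before iteration $i$ of step 2 the goods $p_{k-1}$ and $p_k$ have equal levels, and $p_{k-2}$ is higher by $4^{-i}\delta$. So the $i$-th carrier shifts $4^{-i-1}\delta\le\delta/16$ to $p_k$.

In step 4 she takes all of it back. To see this, note that such withdrawals leave $p_k$ at level at least $\delta/4$. Before her move, the common level of $p_1,\dots,p_{k-1}$ is therefore at most $3\delta/(4(k-1))\le3\delta/16$. A full withdrawal raises $p_{k-1}$ to at most $\delta/4$, so it makes her $0$-settled and is her best response. It creates a $(k-1)$-state with excess $4^{-i-1}\delta$. The cycle thus makes $M$ valid calls, and ends in a $k$-state with excess at least $\delta/16$.

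The run $\mathrm{Drain}(n)$ calls $\mathrm{Drain}(2)$ exactly $h^{n-2}M^{n-4}$ times. From a call to any of its immediate subcalls, the excess shrinks by a factor of at most $16^{h-1}4^{M+1}\le2^{4h+2M}$. We have $4hd\le L/2$ and $2Md+2\log_2n\le2m\le L/2$. So every call $\mathrm{Drain}(2)$ has excess at least $n^{-2}2^{-d(4h+2M)}\ge1/K$, and its move is large. Finally, $h\ge(1+L/d)/17$ and $M\ge(1+m/n)/6$.
\end{proof}

\section{Nash Dynamics in Rounds}

The slow runs above keep some agents waiting for a long time. A \emph{round} is a finite sequence of consecutive moves that includes a move, possibly null, of every agent. Rounds may differ in length and order.

\begin{theorem}\label{thm:rounds}
After $R$ rounds of the exact dynamics, the profile is within $\ell_1$ distance $2mn\cos^R(\pi/n)$ of a Nash equilibrium. After $\lceil n^2\ln(2mnK)\rceil$ rounds of the discretized dynamics, at most $1+n^3/6$ further large moves are possible.
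\end{theorem}
\begin{proof}
Take $\kappa=0$ for the exact dynamics and $\kappa=1/K$ for the discretized one. Extend the given finite run forever in round-robin order. Let $\rho_k(t)=S_k(t)-\lim S_k\in[0,m]$, so that $\rho_0=\rho_n=0$.

Consider a round $[t,t']$. If cut $k$ is open in it, Lemma \ref{lem:freeze} gives $\rho_k(t')=0$. If it closes at a time $c$, then
\[
2\rho_k(c)-\rho_{k-1}(c)-\rho_{k+1}(c)=g_k(c)-\lim g_k\le\kappa .
\]
Each $\rho_l$ is nonincreasing, so in both cases
\[
\rho_k(t')\le\tfrac12\bigl(\rho_{k-1}(t)+\rho_{k+1}(t)+\kappa\bigr).
\]
Let $\Pi$ be the $(n-1)\times(n-1)$ matrix with entries $1/2$ next to the diagonal and $0$ elsewhere. It is nonnegative and has spectral norm $\cos(\pi/n)$. The vector $w_k=\kappa k(n-k)/2$ satisfies $w=\Pi w+(\kappa/2)\mathbf 1$. By induction, after $R$ rounds we have $\rho\le\Pi^R\rho(0)+w$ coordinatewise. Hence
\[
\sum_k\rho_k\le mn\cos^R(\pi/n)+\kappa n^3/12 .
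\]

In the exact dynamics, the sizes of all later moves sum to at most $\sum_k\rho_k$, by Lemma \ref{lem:transfer}. So the profile converges, to a limit within distance $2\sum_k\rho_k$. Every agent is $0$-settled infinitely often, and this is a closed condition. The limit is therefore an equilibrium.

In the discretized dynamics, each large move lowers $\sum_k\rho_k$ by at least $1/(2K)$. The claim follows from $\cos(\pi/n)\le e^{-1/n^2}$.
\end{proof}

Under a round-robin schedule each round has $m$ moves, which gives the bound $O(mn^2\log(mnK)+n^3)$ stated in the introduction.

\section{The Exact Price of Anarchy}

Social welfare is the sum of the agents' utilities. The price of anarchy of an instance is the largest ratio of the welfare of a profile to that of a Nash equilibrium. The lower bound below is a reweighting of Tan's example \cite[Theorem 9]{Tan}.

\begin{theorem}\label{thm:poa}
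In any profile, each agent's utility is at most $\min\{n,m\}$ times her utility in any Nash equilibrium. Over instances with at most $n$ goods and at most $m$ agents, whose utility functions may differ, the supremum of the price of anarchy is $\min\{n,m\}$.
\end{theorem}
\begin{proof}
Let $\omega$ be the levels in an equilibrium and $\omega'$ the levels in any profile. Concavity gives $U_j(cx)\le cU_j(x)$ for $c\ge1$.

In equilibrium, the agents adjacent to $p_i$ fund only goods of level at most $\omega_i$. The goods of level at most $\omega_i$ include $p_i$, and their levels sum to at most $n\omega_i$. Hence $\omega_i'\le\alpha_i+\deg(p_i)\le n\omega_i$, which gives the factor $n$.

Since $\sum_i(\omega_i'-\alpha_i)=m$, agent $a_j$ can deviate by giving at least $(\omega_i'-\alpha_i)/m$ to each neighbor $p_i$. That neighbor then has level at least $\omega_i'/m$, and yields her at least $U_j(\omega_i')/m$. Her equilibrium utility is at least the utility of this deviation, which gives the factor $m$.

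For the lower bound, let $k=\min\{n,m\}$ and take goods $p_1,\dots,p_k$ with zero ground levels. Agent $a_1$ is adjacent only to $p_1$, and $a_j$ is adjacent to $p_1$ and $p_j$ for $2\le j\le k$. If each $a_j$ funds only $p_j$, all levels are $1$, so this is an equilibrium. Take $U_1(x)=\Lambda x^{1-\gamma}$ with $\Lambda>0$ and $0<\gamma<1$, and $U_j(x)=\sqrt x$ for $j\ge2$. Placing all budgets on $p_1$ gives a welfare ratio of at least $\Lambda k^{1-\gamma}/(\Lambda+2k-2)$. This tends to $k$ as $\Lambda\to\infty$ and $\gamma\to0$.
\end{proof}

\end{document}
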